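# Trust Region Subproblems and Eigenvalue Problems in Exact Arithmetic: Finite Termination and Universality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual simplex method of Rendl and Wolkowicz solves the trust region subproblem on a sphere, (TRS), through a sequence of symmetric eigenvalue problems. We ask whether such a sequence can be made finite, and what can be computed when (TRS) is itself the black box. All results concern exact real arithmetic with square roots.

For generic data in dimension $n\ge2$, finitely many symmetric eigenvalue problems, of any orders, solve (TRS) if and only if all $2n$ stationary points are real. One eigenvalue problem is then enough. In contrast, any real root of any real polynomial of degree $d$ is obtained, after finitely many elementary steps, from a single (TRS) of order at most $2d-1$. If the number of steps must be bounded independently of the data, then (TRS) computes exactly those semialgebraic functions whose Puiseux exponents along arcs have denominators $2^i3^j$. Together with radicals, it gives all real eigenvalues of a nonsymmetric $d\times d$ matrix in $O(d^5)$ steps. Finally, the optimal values of (TRS) with rational data are exactly the real algebraic numbers that are totally real or are the smallest of their real conjugates.

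**Key words:** trust region subproblems, parametric eigenvalue problems, finite termination, secular equation, Galois groups, Puiseux series.

**AMS Subject Classification:** Primary: 90C20, 68Q17; Secondary: 12F10, 14P10, 65F15.

## 1 Introduction

The trust region subproblem differs from the smallest eigenvalue problem only by a linear term. We determine how much computational power this term adds.

Let $A$ be a real symmetric $n\times n$ matrix, $a\in\mathbb R^n$ and $s>0$. The problem, of order $n$, is

$$
(TRS)\qquad \mu^*:=\min\{x^tAx-2a^tx:\ x^tx=s^2\}.
$$

A feasible $x^*$ is optimal exactly when

$$
(A-\lambda^*I)x^*=a,\qquad A-\lambda^*I\succeq0 \tag{1.1}
$$

for some multiplier $\lambda^*$, and this multiplier is unique, see e.g. [16]. (If $\lambda^*\le0$, then $x^*$ is also optimal over the ball.) We use the rational functions

$$
h(\lambda)=\lambda s^2-a^t(A-\lambda I)^{-1}a,\qquad F(\lambda)=a^t(A-\lambda I)^{-2}a,
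$$

and the *secular polynomial*, of degree $2n$,

$$
\chi(\lambda)=T(\lambda)^2\,(s^2-F(\lambda)),\qquad T(\lambda)=\det(A-\lambda I).
$$

Then $h'=s^2-F$, $\mu^*=h(\lambda^*)$, and $\lambda^*$ is the smallest real root of $\chi$, see [1, 8]. For generic data the roots of $\chi$ are the multipliers of the $2n$ complex stationary points.

Rendl and Wolkowicz [19] solve (TRS) by maximizing

$$
(s^2+1)\lambda_1(D(t))-t,\qquad D(t)=\begin{bmatrix}t&-a^t\\-a&A\end{bmatrix},
$$

where $\lambda_1$ is the smallest eigenvalue. The maximizer $t^*$ gives $\lambda^*=\lambda_1(D(t^*))$. They view their algorithm as a simplex method in which each pivot is a symmetric eigenvalue problem. Since the simplex method of linear programming is finite, two questions arise.

*Can finitely many symmetric eigenvalue problems, chosen in any way, solve (TRS) exactly? If not, what exactly can be solved by finitely many trust region subproblems?*

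### 1.1 Background

The existing theory of parametric eigenvalue methods is about approximation. Superlinear convergence is proved in [20, 22]. The method of Hazan and Koren [10] reaches accuracy $\epsilon$ with a number of approximate eigenvalue computations that is polylogarithmic in $1/\epsilon$.

An exact reduction is known if symmetry is given up. The roots of $\chi$ are the eigenvalues of a nonsymmetric matrix of order $2n$. This goes back to Forsythe and Golub 1965 [7] and Gander, Golub and von Matt 1989 [8], and it was made into a practical algorithm by Adachi, Iwata, Nakatsukasa and Takeda [1]. These are the results closest to ours. We show that the loss of symmetry is unavoidable, and we give a reduction in the opposite direction.

Algebraic degrees of polynomial programs are computed in [17]. Galois theory is used in [2, 3] to exclude solutions of geometric problems by radicals or by equations of low degree. Such obstructions do not answer the first question, since symmetric eigenvalue problems have unbounded degree and nonsolvable groups. Our obstruction is complex conjugation. It has classical precedents in the work of Gleason on angle trisection [9] and of Isaacs on real radicals [12].

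Mamino [15] shows that semialgebraic black boxes add no power to arithmetic for discrete problems in polynomial time. Here the outputs are exact real numbers, and the black boxes do differ. The eigenvalues of rational symmetric matrices were determined by Krakowski [14]. We know of no corresponding result for (TRS).

### 1.2 Outline

Section 2 answers the first question. For $(A,a)$ outside a proper algebraic set there is an explicit radius $\bar s$. One symmetric eigenvalue problem suffices when $s\ge\bar s$. Below $\bar s$, any given method terminates exactly for at most countably many radii (Theorem 2.3).

Section 3 contains the main construction. It encodes an isolated real root of an arbitrary polynomial in one (TRS) with a fixed diagonal Hessian (Theorem 3.1).

Section 4 treats programs of bounded length. We find which radicals must be added to (TRS) to solve the nonsymmetric eigenvalue problem (Theorem 4.5). We then characterize all semialgebraic functions that such programs compute (Theorem 4.6). Section 5 characterizes the optimal values for rational data (Theorem 5.1).

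## 2 Finite Termination with Symmetric Eigenvalue Problems

### 2.1 Programs and Black Boxes

A *program* operates on exact real numbers and has finitely many real constants. Its *elementary steps* are the four arithmetic operations, square roots of nonnegative numbers, and branching on a sign. It may also be allowed some of the following black boxes. Each call counts as one step.

- (EIG) returns all eigenvalues of a real symmetric matrix of any order.
- (RAD$_k$) returns $u^{1/k}$ for $u\ge0$.
- (TRS) returns $\lambda^*$ for data $(A,a,s)$ of any order.

With (EIG), elementary steps give eigenvectors, singular value decompositions and eigenvalues of definite pencils. By (1.1), they also give $x^*$ and $\mu^*$ from $\lambda^*$, and $\lambda^*$ from $x^*$. A program is *bounded* if it unrolls into a finite tree, so that its length is bounded independently of the input.

### 2.2 The Galois Group of the Secular Polynomial

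Call $(A,a)$ *regular* if $F$ has $n$ distinct poles and takes $3n-3$ distinct nonzero values at the complex zeros of $F'$. We write $\mathrm{Sym}_m$ and $\mathrm{Alt}_m$ for the symmetric and alternating groups.

**Lemma 2.1** *Let $n\ge2$. The pairs that are not regular form a proper algebraic set. If $(A,a)$ is regular and $s$ is an indeterminate, then the Galois group of $\chi$ over $\mathbb C(s)$ contains $\mathrm{Alt}_{2n}$.*

**Proof.** For $a\ne0$, the polynomial $T^3F'$ has degree $3n-3$. Let $R(r)$ be its resultant with $T^2(r-F)$. If $F$ has fewer than $n$ poles, then the two polynomials share a root and $R\equiv0$. Otherwise the roots of $R$ are the values of $F$ at the zeros of $F'$. So regularity means that $R$ has $3n-3$ distinct nonzero roots. This is the nonvanishing of a polynomial in the data.

Regular pairs exist by induction from the trivial case $n=1$. Given a regular $F$, choose a real $\alpha$ such that $F(\alpha)$ is finite and is not a critical value. Add the term $\epsilon^3/(\alpha-\lambda)^2$, with $\epsilon>0$ small. The old critical values move only slightly. There are three new critical points $\alpha+\epsilon\xi+O(\epsilon^2)$, where $\xi^3=2/F'(\alpha)$. Their values

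$$F(\alpha)+\tfrac32F'(\alpha)\,\epsilon\xi+O(\epsilon^2)$$

are nonzero, distinct, and different from the old ones.

A regular $F$ is a map of degree $2n$ of the Riemann sphere. Over each finite critical value, including $0=F(\infty)$, exactly two sheets meet. Its monodromy group is therefore transitive and generated by transpositions, so it is $\mathrm{Sym}_{2n}$. This is the group of $\chi$ over $\mathbb C(s^2)$. The group over $\mathbb C(s)$ has index at most two in it. □

**Lemma 2.2** *Let $K\subset\mathbb R$ be a field. Let $p\in K[z]$ have degree $m\ge4$, a real root, a nonreal root, and Galois group containing $\mathrm{Alt}_m$. Then no root of $p$ is obtained from $K$ by finitely many elementary steps and calls to (EIG). For $m\ge5$ this remains true if we also allow all (RAD$_k$) and real roots of polynomials of degree less than $m$.*

**Proof.** We show that the output of each step lies in a real field over which the group of $p$ still contains $\mathrm{Alt}_m$. Then $p$ stays irreducible throughout.

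Write $G_E$ for the group of $p$ over $E$. If $E\subset\mathbb C$ is a finite Galois extension of $K$, then $G_E$ is normal in $G_K$, and $G_K/G_E$ is a quotient of $\mathrm{Gal}(E/K)$.

A square root, or the spectrum of a symmetric matrix, generates a Galois extension $E$ *contained in* $\mathbb R$. Hence complex conjugation is a nontrivial element of $G_E$. For $m\ge5$, every nontrivial normal subgroup of $G_K$ contains $\mathrm{Alt}_m$. For $m=4$, conjugation is a transposition, so $G_K=\mathrm{Sym}_4$, and normality gives $G_E=\mathrm{Sym}_4$.

For the additional operations, let $E$ be the splitting field of the equation that is solved. Then $G_K/G_E$ is solvable or has order at most $(m-1)!$. Thus $G_E$ is nontrivial and contains $\mathrm{Alt}_m$. So does $G_{E\cap\mathbb R}$. □

### 2.3 The Threshold Radius

For a regular pair, let $\alpha_1<\dots<\alpha_n$ be the eigenvalues of $A$ and define $\bar s>0$ by

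$$\bar s^{\,2}=\max_{1\le j<n}\ \min_{\alpha_j<\lambda<\alpha_{j+1}}F(\lambda).$$

The equation $F=s^2$ has one root to the left of $\alpha_1$ and one to the right of $\alpha_n$, and $F$ is strictly convex between its poles. So all roots of $\chi$ are real if and only if $s\ge\bar s$.

**Theorem 2.3** *Let $n\ge2$ and let $(A,a)$ be regular.*

1. *If $s\ge\bar s$, then (TRS) is solved by elementary steps and one call to (EIG), of order at most $2n$.*
2. *Fix any program that uses (EIG). There are at most countably many $s<\bar s$ for which it produces any of $\lambda^*,x^*,\mu^*,t^*$ in finitely many steps. For $n\ge3$ this remains true if it may also use all (RAD$_k$) and real roots of polynomials of degree less than $2n$.*

**Proof.** Part 1 uses Hermite's classical construction, see also [6]. Let $z_1,\dots,z_m$ be the distinct roots of $\chi$. Their power sums $\pi_k$ are found from the squarefree part of $\chi$ by Newton's identities. With $V$ their Vandermonde matrix,

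$$(\pi_{i+j})_{0\le i,j<m}=V^tV\succ0,\qquad (\pi_{i+j+1})_{0\le i,j<m}=V^t\,\mathrm{Diag}(z)\,V.$$

So $\lambda^*$ is the smallest eigenvalue of a definite pencil.

For Part 2, let $K$ be the countable field generated by the entries of $A,a$ and the constants of the program. All but countably many $s<\bar s$ are transcendental over $K$. For these, Lemma 2.1 shows that $\chi$ satisfies the hypotheses of Lemma 2.2 over $K(s)$. Hence $\lambda^*$ cannot be obtained. Neither can $x^*$ or $t^*$, since each yields $\lambda^*$ in finitely many further steps.

It remains to treat $\mu^*$. The derivation $\partial=d/ds$ of $K(s)$ extends uniquely to each finite extension, so it preserves $K(s,\mu^*)$. Since $\mu^*=h(\lambda^*)$ and $h'(\lambda^*)=0$, we have $\partial\mu^*=2s\lambda^*$. Thus $\lambda^*\in K(s,\mu^*)$. □

**Example 2.4** Let $A=\mathrm{Diag}(1,-1)$, $a=(2\ \ 1)^t$ and $s=1$. Then $\chi=\lambda^4-7\lambda^2-6\lambda-4$ has exactly two real roots. It is irreducible modulo 3, and modulo 7 it is a linear factor times an irreducible cubic. Its group over $\mathbb Q$ is therefore $\mathrm{Sym}_4$. No program with rational constants solves this instance by finitely many symmetric eigenvalue problems.

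This is typical of rational data. If $(A,a)$ is rational and regular, Hilbert's irreducibility theorem [21, Chapter 3] gives the same conclusion for all rational $s<\bar s$ outside a set of density zero with respect to height.

## 3 The Trust Region Subproblem as a Black Box

The function $F$ has real poles and positive coefficients, so secular polynomials are rather special. Nevertheless, every polynomial equation can be placed inside one. For $d\ge2$ set

$$N=2d-1,\qquad \eta=64^{-d},\qquad \alpha_j=\tan(\pi j/N)\quad(|j|<d),\qquad A_d=\mathrm{Diag}(\alpha_j).$$

These numbers depend only on $d$ and serve as constants of the program.

**Theorem 3.1** *Let $\theta$ be a simple real root of a real polynomial $p$ of degree $d\ge2$. Suppose that we are given $\Delta>0$ and $\tau$ with*

$$|\theta'-\theta|\ge\Delta\ \text{ for all other complex roots }\theta',\qquad 0<\theta-\tau\le\eta^2\Delta/2. \tag{3.1}$$

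*Put $\rho=\eta\Delta/2$. Then $O(d^3)$ elementary steps produce $a\in\mathbb R^N$ and $s>0$ such that the multiplier of (TRS) with data $(A_d,a,s)$ is negative and satisfies*

$$\theta=\tau+\frac{\rho}{1+(\lambda^*)^2}.$$

**Proof.** Define the even polynomial

$$P(w)=(1+w^2)^d\,p\Big(\tau+\frac{\rho}{1+w^2}\Big),$$

which has degree $2d$. A root $\theta'$ of $p$ gives the two roots of $P$ with $1+w^2=\rho/(\theta'-\tau)$. By (3.1), the root $\theta$ gives real roots $\pm w_0$, with $w_0>0$ and $1+w_0^2\ge1/\eta$. The others give roots $\pm w_1,\dots,\pm w_{d-1}$, listed with multiplicity, with $\operatorname{Im}w_l>0$ and $|1+w_l^2|\le\eta$. Note that

$$1+\alpha_j^2\le\frac1{\sin^2(\pi/2N)}\le N^2,\qquad w_0^2\ge\frac1{2\eta}\ge4N^2. \tag{3.2}$$

With real unknowns $r$ and $m_j=m_{-j}$, put

$$F(w)=\sum_{|j|<d}m_j\frac{1+\alpha_j^2}{(\alpha_j-w)^2},\qquad T(w)=\prod_{|j|<d}(\alpha_j-w).$$

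We require that $P$ divide the even polynomial $T^2(r-F)$. This is a homogeneous system of $d$ linear equations in $d+1$ unknowns. A nonzero solution is found in $O(d^3)$ steps. Normalize it so that

$$|r|+\sum_{|j|<d}|m_j|=1. \tag{3.3}$$

Since $P$ and $T$ have no common root, $r-F$ vanishes at the roots of $P$, with multiplicity.

We claim that the $m_j$ are all positive or all negative. First, $r=F(w_0)$, so (3.2) and (3.3) give $|r|\le8N^2\eta$.

Next let $\zeta=(1+iw)/(1-iw)$. This maps $\alpha_j$ to $\omega_j=e^{2\pi ij/N}$, and

$$\frac{1+\alpha_j^2}{(\alpha_j-w)^2}=-(1+\zeta)^2\frac{\omega_j}{(\omega_j-\zeta)^2}.$$

With $\hat m_k=\sum_jm_j\omega_j^{-k}$, we get for $|\zeta|<1$

$$H(\zeta):=\frac{r-F(w)}{(1+\zeta)^2}=\sum_{k\ge1}k\big(\hat m_k-(-1)^kr\big)\zeta^{k-1}.$$

By (3.3), $|H|\le4$ on $|\zeta|=\frac12$. Moreover, $H$ vanishes at the images $\zeta_l$ of $w_1,\dots,w_{d-1}$, and

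$$|\zeta_l|=\frac{|1+w_l^2|}{|1-iw_l|^2}\le\eta.$$

Hence $H_1(\zeta)=H(\zeta)\prod_l\zeta/(\zeta-\zeta_l)$ is analytic in the unit disk and is divisible by $\zeta^{d-1}$. On $|\zeta|=\frac12$,

$$|H-H_1|\le4\big((1-2\eta)^{-d}-1\big)\le16d\eta.$$

The first $d-1$ Taylor coefficients of $H$ are those of $H-H_1$. By Cauchy's estimate, they have modulus at most $2^{d+2}d\eta$. Therefore

$$|r|\le\epsilon,\qquad|\hat m_k|\le\epsilon\quad(0<|k|<d),\qquad\text{where }\epsilon=(8N^2+2^{d+2}d)\eta.$$

Fourier inversion now gives $|m_j-\hat m_0/N|\le\epsilon$, so any two of the $m_j$ differ by at most $2\epsilon$. If the claim failed, we would have $|m_j|\le2\epsilon$ for all $j$. Then (3.3) would give

$$1\le(2N+1)\epsilon\le4d\,(32d^2+2^{d+2}d)\,64^{-d}<1.$$

This proves the claim.

After a change of sign, all $m_j>0$, and so $r=F(w_0)>0$. Set $a_j=\sqrt{m_j(1+\alpha_j^2)}$ and $s=\sqrt r$. Then $F(-w_0)=s^2$, and $A_d+w_0I\succ0$ by (3.2). So (1.1) holds with $\lambda^*=-w_0$. □

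**Corollary 3.2** *Any designated real root of a real polynomial of degree $d$ can be computed by finitely many elementary steps and at most one call to (TRS), of order at most $2d-1$.*

**Proof.** We may replace $p$ by its monic squarefree part and assume $d\ge2$. If $B$ is Cauchy's bound on the roots, then $\Delta=|\operatorname{disc}p|^{1/2}(2B)^{1-d(d-1)/2}$ bounds their distances from below. Bisection with Sturm sequences gives $\tau$. □

**Remark 3.3** For $d\ge5$, Lemma 2.2 shows that no number of calls of order less than $d/2$ suffices in general. So the order is optimal up to a factor of four.

By quantifier elimination, the value of a semialgebraic function is a designated root of a polynomial that is found by elementary steps. In particular, any finite optimal value of a semidefinite program can be read off from one (TRS), of very large order.

## 4 Bounded Programs

The number of bisections in Corollary 3.2 depends on the coefficients. We now determine when this dependence can be removed.

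### 4.1 Exponents of the Multiplier

The multiplier is known to be the leftmost root of $\chi$ in the complex plane [1]. We need a quantitative form of this fact.

**Lemma 4.1** *Every nonreal root $z$ of $\chi$ satisfies $\sqrt3\,|\operatorname{Im}z|\le\operatorname{Re}z-\lambda^*$.*

**Proof.** We have $F(z)=F(\bar z)=s^2$. Write $F(\lambda)=\sum_jc_j/(\alpha_j-\lambda)^2$ with all $c_j>0$. To the left of its poles $F$ is increasing, and it equals $s^2$ at one point $\lambda_0$. By (1.1), $\lambda^*$ lies to the left of the poles and $F(\lambda^*)\le s^2$. So $\lambda^*\le\lambda_0$.

Translate so that $\lambda_0=0$, and write $z=x+iy$. The divided difference of $1/(\alpha-\lambda)$ at $0,z,\bar z$ is $1/g(\alpha)$, where $g(\alpha)=\alpha(\alpha^2-2x\alpha+x^2+y^2)$. Differentiating in $\alpha$, we obtain

$$0=F[0,z,\bar z]=\sum_jc_j\,\frac{g'(\alpha_j)}{g(\alpha_j)^2}.$$

So $g'(\alpha)=3\alpha^2-4x\alpha+x^2+y^2\le0$ for some $\alpha>0$. This forces $x>0$ and $x^2\ge3y^2$. □

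Below, a *Puiseux series* is a convergent Laurent series in some $u^{1/e}$, with finite principal part, regarded as a function of small $u>0$. For a prime $\ell$, let $\mathcal P_\ell$ be the field of real Puiseux series whose exponents have denominators prime to $\ell$.

**Lemma 4.2** *Let $\ell\ge5$ be prime. Suppose that a bounded program uses only (TRS) and boxes (RAD$_k$) with $\ell\nmid k$. If its inputs lie in $\mathcal P_\ell$, then so do its outputs.*

**Proof.** We use induction along the tree. An element of $\mathcal P_\ell$ has constant sign for small $u$, so each branching is eventually decided in one way. Arithmetic and the permitted roots preserve $\mathcal P_\ell$.

Consider a call to (TRS) with data in $\mathcal P_\ell$. By the Newton–Puiseux theorem, the smallest real root $\lambda^*$ of $\chi$ is a real Puiseux series. Write it and the data as series in $u^{1/e}$, with $e$ minimal, and suppose that $\ell\mid e$. The data are then series in $u^{\ell/e}$. By minimality, $\lambda^*$ has a first nonzero term $cu^{j/e}$ with $\ell\nmid j$.

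Choose $\omega$ with $\omega^\ell=1$ and $\omega^j=e^{2\pi i/\ell}$. The substitution $u^{1/e}\mapsto\omega u^{1/e}$ fixes $\chi$. So it maps $\lambda^*$ to a root $z$ with

$$z-\lambda^*=c\,(e^{2\pi i/\ell}-1)\,u^{j/e}(1+o(1)).$$

Then $|\operatorname{Im}z|/|\operatorname{Re}z-\lambda^*|\to\cot(\pi/\ell)>1/\sqrt3$. This contradicts Lemma 4.1. □

The denominator 3 does occur. It comes from the degenerate hard case, which also causes the exceptional error bounds in [13].

**Lemma 4.3** *A bounded program with two calls to (TRS), of orders 2 and 5, computes cube roots.*

**Proof.** It suffices to treat $0<u\le1$. Call (TRS) with $A=\mathrm{Diag}(0,1)$, $a=(u\ \ 1)^t$ and $s=1$. Then $\sigma=-\lambda^*>0$ satisfies $u^2/\sigma^2+1/(1+\sigma)^2=1$, so $\sigma<2$. For $v=u/\sigma$ we get

$$v^3/u=(2+\sigma)/(1+\sigma)^2\in[4/9,\,2].$$

Thus $u^{1/3}\in[v/2,2v]$. For $p=z^3-u$ and $\Delta=v/2$, a fixed number of bisections gives (3.1). Now apply Theorem 3.1. □

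### 4.2 An Algorithm for the Nonsymmetric Eigenvalue Problem

We locate the roots of $p$ from those of its derivatives, as in [5]. The next lemma supplies the scale needed in (3.1). It uses Markov's inequality: if $\deg g\le d$, then $\max|g'|\le(2d^2/\delta)\max|g|$ on any interval of length $\delta$.

**Lemma 4.4** *Let $p$ be a real polynomial of degree $d\ge2$, and let $Z$ be the set of real zeros of $p'p''$. Let $\theta\notin Z$ be a real root of $p$, and let $b\in Z$ be nearest to $\theta$. Write $p(b+z)=\sum_kp_kz^k$ and*

$$\kappa=\min\{|p_0/p_k|^{1/k}:\ k\ge1,\ p_k\ne0\}.$$

*Then $|\theta-b|\le2d^2\kappa$, and every other complex root of $p$ is at distance at least $\kappa/(4d^2)$ from $\theta$.*

**Proof.** The set $Z$ is nonempty, since $p'p''$ has odd degree. Put $\delta=|\theta-b|$. Between $b$ and $\theta$ the function $p$ is strictly monotone, so $p_0\ne0$ and $|p|\le|p_0|$ there. Markov's inequality gives $|p_k|\le(2d^2/\delta)^k|p_0|$. Hence $\delta\le2d^2\kappa$. Also, $p(\theta)=0$ gives $1\le\sum_{k\ge1}(\delta/\kappa)^k$, so $\delta\ge\kappa/2$.

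On $[\theta-\delta,\theta+\delta]$ the function $|p'|$ is monotone. It is therefore at most $|p'(\theta)|$ on one of the two halves. Markov's inequality gives $|p^{(k+1)}(\theta)|\le(2d^2/\delta)^k|p'(\theta)|$. For complex $z$ with $0<|z|\le\delta/(2d^2)$, it follows that

$$\Big|\frac{p(\theta+z)}{z\,p'(\theta)}-1\Big|\le\sum_{k\ge1}\frac1{(k+1)!}<1.$$

So $p(\theta+z)\ne0$. □

**Algorithm: Real roots of $p$, given $Z$**

> Evaluate $p$ on $Z$ and record the roots found there.
>
> **For** each component $J$ of $\mathbb R\setminus Z$ on which $p$ changes sign:
>
> 1. Find the endpoint $b$ of $J$ nearest to the root. (If $J$ is bounded, test the midpoint.)
> 2. Compute $\kappa$ and set $\Delta=\kappa/(4d^2)$.
> 3. Bisect $J\cap[b-2d^2\kappa,\,b+2d^2\kappa]$ down to length $\eta^2\Delta/4$ or less. Let $\tau$ be the left endpoint minus $\eta^2\Delta/4$.
> 4. Obtain the root from one call to (TRS), as in Theorem 3.1.

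**Theorem 4.5** *Let $d\ge2$ and let $S$ be a set of primes. The following are equivalent.*

1. *Some bounded program that uses (TRS) and (RAD$_\ell$), $\ell\in S$, finds all real eigenvalues of every real $d\times d$ matrix.*
2. *$S$ contains every prime $\ell$ with $5\le\ell\le d$.*

*In that case $O(d^5)$ steps suffice, and every call to (TRS) can have order at most $2d-1$.*

**Proof.** If such a prime $\ell$ is missing, apply Lemma 4.2 to the companion matrix of $z^{d-\ell}(z^\ell-u)$. Its eigenvalue $u^{1/\ell}$ is not in $\mathcal P_\ell$.

Otherwise Lemma 4.3 makes all $k$th roots with $k\le d$ available, in $O(\log d)$ steps each. Compute the characteristic polynomial $p$ in $O(d^4)$ steps. Solve the linear equation $p^{(d-1)}=0$, and apply the algorithm to $p^{(d-2)},\dots,p',p$ in turn. Lemma 4.4 shows that (3.1) holds at each call. There are $O(d^2)$ roots in all. Each needs $O(d)$ bisections and $O(d^3)$ steps in total. □

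### 4.3 The Functions Computed by Bounded Programs

We now show that Lemma 4.2 is the only obstruction. An *arc* is a vector $x(u)$ of convergent real Laurent series in $u$ with finite principal parts. If $f$ is semialgebraic, then $f(x(u))$ is a Puiseux series.

**Theorem 4.6** *Let $f:\mathbb R^m\to\mathbb R$ be semialgebraic. Some bounded program with (TRS) as its only black box computes $f$ if and only if, for every arc $x(u)$, the exponents of $f(x(u))$ have denominators of the form $2^i3^j$.*

The proof uses two standard facts.

(a) A smooth quasiprojective variety over $\mathbb R$ is the complement of a simple normal crossing divisor in a smooth projective variety over $\mathbb R$, see [11].

(b) Let $g$ be a convergent real power series in $v=(v_1,\dots,v_k)$ that is algebraic over $\mathbb R(v)$. Then $g(v)=R(v,z(v))$, where $z(v)$ is a real analytic root of a polynomial $Q(v,\cdot)$. Here $Q$ is monic, its coefficients are rational in $v$ and regular at $0$, and $z(0)$ is a simple root of $Q(0,\cdot)$. The function $R$ is rational and regular at $(0,z(0))$. This holds because such series form the henselization of $\mathbb R[v]$ at the origin [4, Chapter 8], and étale algebras are locally standard [18, Chapter V].

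**Proof.** Necessity is Lemma 4.2. For sufficiency we show, by induction on $k$, that a bounded program computes $f$ on any real algebraic set $V\subset\mathbb R^m$ of dimension $k$. For $k=0$ we use constants. Bounded programs decide membership in semialgebraic sets. So we may work on the pieces of a finite semialgebraic cover, and we may assume that $V$ is irreducible. By induction, proper algebraic subsets of $V$ can be disregarded.

Outside such a subset, $f$ is a root of a monic squarefree $p\in\mathbb R(V)[z]$. Choose a smooth Zariski open part $U$ of the variety $V$ on which the coefficients of $p$ are regular and its discriminant does not vanish. Shrink $U$ so that $f$ is a continuous root of $p$ on $U(\mathbb R)$. Let $X\supset U$ be given by (a). Since $X(\mathbb R)$ is compact, it suffices to treat a neighborhood of each $\xi\in X(\mathbb R)$.

There are local coordinates $y_1,\dots,y_k\in\mathbb R(V)$ at $\xi$ such that $X\setminus U$ lies locally in $\{y_1\cdots y_k=0\}$. Outside a proper algebraic subset, they are nonzero and are computed from $x$ by arithmetic. We treat each orthant separately and change signs so that all $y_i>0$.

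On a small orthant, $f$ is a single branch of the roots of $p$. These roots form an unramified covering of a small complex polydisk with the coordinate hyperplanes removed. They become single valued after a substitution $y_i=v_i^e$, and bounded after multiplication by a monomial. By Riemann's extension theorem,

$$(y_1\cdots y_k)^Mf=g(v),\qquad v_i=y_i^{1/e},$$

for an integer $M$ and a convergent real power series $g$. Take $e$ minimal.

Suppose that a prime $\ell\ge5$ divides $e$. By minimality, $g$ contains a monomial $v^\nu$ with, say, $\ell\nmid\nu_1$. Put $v_1=c_1u^{1/e}$ and $v_i=c_iu$ for $i>1$, with all $c_i>0$. The corresponding $x(u)$ is an arc, since $x$ is meromorphic in $y$ with poles only on the coordinate hyperplanes. The coefficient of $u^{\nu_1/e+\nu_2+\dots+\nu_k}$ in $g$ is a nonzero polynomial in $c$. For suitable $c$ this contradicts the hypothesis. Hence $e=2^i3^j$, and Lemma 4.3 lets us compute $v$.

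The $y_i$ form a transcendence basis of $\mathbb R(V)$, so $g$ is algebraic over $\mathbb R(v)$. Take $Q,R,z$ from (b). If $Q$ is linear, then $z(v)$ is rational. Otherwise, by continuity of roots, there are *constants* $\Delta,\tau$ such that (3.1) holds for the root $z(v)$ of $Q(v,\cdot)$, for all small $v$. Theorem 3.1 then gives $z(v)$, and hence $g$ and $f$. □

**Example 4.7** For $u>0$, the semidefinite program

$$\max\Big\{x:\ \begin{bmatrix}1&x\\x&y\end{bmatrix}\succeq0,\ \begin{bmatrix}x&y\\y&z\end{bmatrix}\succeq0,\ \begin{bmatrix}x&z\\z&u\end{bmatrix}\succeq0\Big\}$$

has value $u^{1/5}$. Each instance is solved with one call to (TRS), by Corollary 3.2. No bounded program with (TRS) as its only black box solves all instances, whatever the orders of its calls.

## 5 Optimal Values for Rational Data

An algebraic number is *totally real* if all of its conjugates are real. The smallest eigenvalues of rational symmetric matrices are the numbers that are totally real *and* smallest among their real conjugates, see [14]. The linear term changes "and" to "or".

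**Theorem 5.1** *A real number $\mu$ is the optimal value of (TRS), of some order and with rational $A,a,s$, if and only if $\mu$ is algebraic and is totally real or is the smallest of its real conjugates.*

For example, $\pm\sqrt2$, $\pm\sqrt[3]2$ and $-\sqrt[4]2$ are optimal values, while $+\sqrt[4]2$ is not.

**Proof.** *Necessity.* If $\lambda^*=\lambda_1(A)$, then $\mu^*=h(\lambda^*)$ lies in the totally real field $\mathbb Q(\lambda_1(A))$.

Otherwise the minimizer $x^*$ is unique, and its entries generate a number field $M\subset\mathbb R$. A real embedding $\sigma\ne\mathrm{id}$ of $M$ maps $x^*$ to a different feasible point, so $\sigma(\mu^*)>\mu^*$. Hence exactly one of the embeddings of $M$ that fix $\mu^*$ is real, and $[M:\mathbb Q(\mu^*)]$ is odd. Every real embedding of $\mathbb Q(\mu^*)$ therefore extends to a real embedding of $M$. So $\mu^*$ is the smallest of its real conjugates.

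*Sufficiency.* Let $\mathcal H$ be the convex cone of functions

$$h(z)=b+rz-\sum_j\frac{c_j}{\alpha_j-z},\qquad b,\alpha_j\in\mathbb R,\quad r,c_j>0.$$

If all parameters are rational, the substitution $\lambda=b+rz$ turns $h$ into the dual function of a rational (TRS) with $s=1$. To see this, write each $rc_j$ as a sum of four rational squares and repeat the diagonal entry $b+r\alpha_j$ four times. If $h'(z)=0$ at a real point to the left of all poles, then $h(z)$ is the optimal value.

Let $L=\mathbb Q(\mu)$ have degree $d$. Let $E$ be the $d$-dimensional real space of tuples $(z_\sigma)$, indexed by the complex embeddings of $L$, with $z_{\bar\sigma}=\overline{z_\sigma}$. Then $L$ is dense in $E$.

**Case 1: $\mu$ is totally real.** We use the hard case. Number the embeddings $1,\dots,d$, with the identity first. By density, choose $z\in L$ with distinct conjugates such that, for $j>1$,

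$$z_j>z_1,\qquad \delta_j:=z_j-\mu_j>z_1-\mu_1=:\delta_1.$$

Take $r=1$ and rational $\alpha_j>z_j$ close to $z_j$, for $j=2,\dots,d$. The equation $h(z)=\mu$ in $L$ is a square rational linear system for $b,c_2,\dots,c_d$. Use the unknowns $c_j'=c_j/(\alpha_j-z_j)$ and let $\alpha_j\downarrow z_j$. The system tends to the nonsingular system

$$-b=\delta_1,\qquad -b+c_j'=\delta_j\quad(j>1).$$

So its solution, which is rational, eventually has $c_j>0$, and $c_j\to0$. In particular, we can arrange that $h'(z)>0$.

The number $\lambda=b+z$ is the smallest eigenvalue of a rational symmetric matrix $B$. Indeed, multiplication by $\lambda$ on $L^4$ is self-adjoint for the positive definite form $\sum_i\operatorname{Tr}(x_i^2)$. This form has a rational orthonormal basis, by diagonalization and the four square theorem and identity. Append the block $B$ to the Hessian, and append zeros to $a$. Since $h'(z)>0$, an eigenvector of $B$ completes the stationary point to unit length. Then (1.1) holds with $\lambda^*=\lambda$, and $\mu^*=\mu$.

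**Case 2: $\mu$ is not totally real.** Let its real conjugates be $\mu=\mu_1<\dots<\mu_k$, and let the others be $\nu_j,\bar\nu_j$, $j=1,\dots,m$. We first find $h\in\mathcal H$ that has all of these as critical values.

We insert small poles. Let $g$ be analytic near a real point $\beta$, with $g'(\beta)\ne0$, and fix a branch of $\sqrt{g'}$. For $(\alpha,\gamma)$ near $(\beta,0)$, let $z$ be the nearby solution of $z=\alpha-\gamma/\sqrt{g'(z)}$. If $\gamma\neq0$, then $z$ is a critical point of $g(z)-\gamma^2/(\alpha-z)$, with critical value

$$g(z)-\gamma\sqrt{g'(z)}=g(\alpha)-2\gamma\sqrt{g'(\alpha)}+O(\gamma^2). \tag{5.1}$$

This expression is analytic in $\alpha,\gamma$ and in any analytic parameters of $g$, also at $\gamma=0$.

Start with $h_0(z)=b+z-\sum_{j=0}^m1/(j-z)$, with $b$ so large that $h_0(-1)>0$. On each interval $(j-1,j)$, $1\le j\le m$, we have $h_0'<0$, and $h_0$ has a zero $\beta_j$. Insert a pole near each $\beta_j$. Formula (5.1) defines a map from the $2m$ real parameters to $\mathbb C^m$, which sends the base point to $0$. Its differential there is invertible, since each $\sqrt{h_0'(\beta_j)}$ is purely imaginary. So for small $\epsilon>0$ it takes the value $(\epsilon\nu_1,\dots,\epsilon\nu_m)$, again with invertible differential. These values are nonreal, so every $\gamma_j\ne0$. Call the resulting function $h_1$.

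For small $\epsilon$ we have $h_1(-1)>\epsilon\mu_k$. By concavity there are points $\beta_1'<\dots<\beta_k'<-1$ with $h_1(\beta_i')=\epsilon\mu_i$ and $h_1'(\beta_i')>0$. Insert a pole near each of them, with a common $\gamma$ and the positive square root. At $\gamma=0$, the $m$ complex and $k$ real values (5.1) have a block triangular, invertible Jacobian with respect to the $2m$ old parameters and the $k$ new positions. By the implicit function theorem, all these values can be kept fixed for small $\gamma>0$.

After division by $\epsilon$, we have $h\in\mathcal H$ with $2m+1+k=d+1$ distinct poles, and a tuple $z\in E$ with

$$h(z_\sigma)=\sigma(\mu),\qquad h'(z_\sigma)=0\qquad\text{for all }\sigma.$$

The $z_\sigma$ are distinct, since their values are, and $z_{\mathrm{id}}$ lies to the left of all poles.

It remains to make the data rational. Define $J_z(g)=\big(g(z_\sigma),g'(z_\sigma)\big)_\sigma\in E^2$. The first order variations of $h$ with respect to its poles and weights are all the functions $Q(z)/\prod_j(\alpha_j-z)^2$, with $Q$ real of degree at most $2d+1$. By Hermite interpolation, $J_z$ maps these onto $E^2$. So the image under $J_z$ of any parameter neighborhood of $h$ contains a neighborhood of $(\mu,0)$.

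Choose $g_0,\dots,g_{2d}\in\mathcal H$ near $h$ whose images are the vertices of a simplex with $(\mu,0)$ in its interior. This property is open, and so is the condition that $z_{\mathrm{id}}$ lie to the left of all poles. We may therefore perturb the $g_i$ to have rational parameters, and perturb $z$ into $L$. The vertices and $(\mu,0)$ now lie in the rational vector space $L^2$. Hence the barycentric coordinates of $(\mu,0)$ are rational. The corresponding convex combination $g\in\mathcal H$ has rational parameters and satisfies $g(z)=\mu$ and $g'(z)=0$, with $z$ to the left of its poles. □

## 6 Conclusion

For generic data with a nonreal stationary point, no pivot rule makes an eigenvalue simplex method for (TRS) finite. Replacing $D(t)$ by other symmetric matrices, of any order, does not help.

As an exact subroutine, (TRS) belongs with the nonsymmetric eigenvalue problem. It reduces to one such problem by [1, 8]. Conversely, with radicals it gives all real eigenvalues of a nonsymmetric matrix in polynomially many steps. Without radicals, the only obstruction to computing a semialgebraic function in bounded time is an exponent whose denominator has a prime factor of at least five.

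These results concern exact computation. They do not limit the speed at which parametric eigenvalue methods approximate the solution, and we make no claim that the reductions are numerically stable.
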